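# Sharp Cycle Certificates for Ranking over Comparison Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise evaluation of large language models (LLMs) produces comparison graphs, and a recent proposal ranks the models using only the graphs with few short cycles. We ask what a graph is guaranteed to satisfy once it passes such a filter. If a fraction $\tau$ of the triples is inconsistent, with ties allowed, we show that a ranking computable in polynomial time lies within normalized distance $\sqrt{\tau}$ of the graph. We refine this to a bound that is asymptotically exact at every distance, and we prove a bound for 4-cycles with the optimal constant. For tournaments, this replaces the constant $27$ in a removal lemma of Fox and Sudakov by the optimal $\sqrt{3/2}$. We also determine the full limiting region of Kendall's and Slater's inconsistency indices, and the structure of the tournaments with the fewest triangles. Finally, for a noisy judge that is no worse than a coin on any pair, the Bradley–Terry ranking has normalized Spearman error at most $4\tau+o(1)$, which is also sharp.

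## 1 Introduction

A common way to rank LLMs is to let a judge compare their responses in pairs. Each prompt then yields a directed comparison graph on the models. These graphs often contain cycles, in which case no ranking agrees with all the verdicts.

Huang, Sun and Yang [HSY26] proposed to score each graph by its numbers of *bad* 3-cycles and 4-cycles, meaning directed cycles that do not consist entirely of ties. Their pipeline keeps the graphs with the lowest scores and fits a Bradley–Terry model to them. In their experiments, lower scores tend to go with more accurate rankings.

Their theory covers two extremes: no filtering, and keeping only graphs without directed triangles. A graph retained in practice lies between them. Its cycle count concerns three or four models at a time, whereas a ranking must fit all models at once. We therefore ask:

*How far from every ranking can a comparison graph be, given its bad-cycle counts?*

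In this paper, we answer this question exactly for 3-cycles in the limit of many models, and with the optimal constant for 4-cycles. The worst judge sorts the models into tiers, compares different tiers correctly, and guesses inside each tier.

### 1.1 Related Work

**Intransitivity of LLM judges.** Cyclic LLM preferences are documented in [XRRK25]. Pokharel et al. [PFFD26] use the triangle count as a diagnostic and relate it to ranking accuracy by simulation. Chatterjee and Bhattacharya [CB26] find its limiting distribution in inhomogeneous random tournaments. Our main inequalities hold for every comparison graph and assume no noise model.

**Triangles and distance to a ranking.** A tournament is a comparison graph without ties. Its two classical inconsistency indices are the number $C_3$ of directed triangles [KB40] and the least number $D$ of edges that must be reversed to make it transitive [Sla61]. The closest earlier result, and the best we know, is due to Fox and Sudakov [FS08, Lemma 3.3]. They prove $D\le 27\sqrt{nC_3}$ and construct tournaments with $C_3=3D^2/n$. Thus the best constant $c$ in $C_3\ge cD^2/n$ was known to lie between $1/729$ and $3$. We show that $c=2/3$. Charon and Hudry [CH03] bound $D$ in terms of a different statistic of the out-degrees. Kułakowski [Kuł17] studies the largest possible number of inconsistent triples when ties are allowed.

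**Circulations.** Gupte et al. [GSL+11] introduced a hinge loss for hierarchies, called agony, and showed that it is dual to the maximum Eulerian subgraph problem. Tatti [Tat17] treats weighted versions. Our ranking procedure is their duality, adapted to ties. The new step is a sharp comparison between Eulerian subgraphs and short cycles.

**Extremal densities.** We use Razborov's theorem on triangles in undirected graphs [Raz08], combined with a count of triples similar to one in [LMR23]. The resulting curve also bounds the region of Kendall's tau and Spearman's rho [SPT17], up to an affine change of coordinates. Our extremal tournaments are those that Linial and Morgenstern [LM16] conjectured to minimize 4-cycles for a given number of triangles; see also [CGKN20]. Our proofs do not use that conjecture.

### 1.2 Our Contribution

Theorem 1 converts the two bad-cycle counts of [HSY26] into bounds on the distance to a ranking. It holds for every number of models and allows ties. Theorem 2 determines all limiting pairs of triangle ratio and distance for tournaments. Theorem 3 shows that guessing inside tiers is the only way to attain the lower boundary. Theorem 4 passes from consistency to accuracy: under the inhomogeneous noise model of [HSY26], it bounds the error of the judge and of the ranking without any reference labels.

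## 2 Statistical Models

### 2.1 Problem Formulation

A *comparison graph* $G$ has vertex set $\{1,\dots,n\}$, where $n\ge3$. A strict preference $i\succ j$ is recorded as one *strict edge* $(i,j)$. A tie $i\sim j$ is recorded as two *tie edges* $(i,j)$ and $(j,i)$. Every pair receives one verdict. We set $A_{ij}=1,-1,0$ when $i\succ j$, $j\succ i$, $i\sim j$, respectively, and $A_{ii}=0$.

Following [HSY26], let $C_\ell^{\rm bad}(G)$ be the number of directed $\ell$-cycles containing at least one strict edge. For tournaments we write $C_\ell$.

A vector $\theta\in\mathbb R^n$ defines a ranking, possibly with ties. Its Kemeny–Snell distance [KS62] from $G$, and the least such distance, are
$$
d(G,\theta)=\frac12\sum_{i<j}\bigl|A_{ij}-\operatorname{sgn}(\theta_i-\theta_j)\bigr|,\qquad D(G)=\min_\theta d(G,\theta).
$$
A reversed preference costs $1$. A disagreement between a tie and a strict preference costs $1/2$, as in the half-tie convention of [HSY26]. We normalize by
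$$
\delta(G)=D(G)\Big/\binom n2,\qquad \tau(G)=C_3^{\rm bad}(G)\Big/\binom n3 .
$$
Taking $\theta=0$ shows that $\delta\le1/2$. For a tournament, breaking the ties of $\theta$ at random preserves the expected distance. Hence $D$ is then the least number of backward edges in an ordering, which is Slater's index.

### 2.2 Judge and Ranking Models

For a skew-symmetric matrix $M$ with entries in $[-1,1]$, let $\mathcal T(M)$ be the law of the tournament with independent edges and $\mathbb E A=M$. We call $M$ *aligned* if $M_{ij}\ge0$ for all $i<j$. This is the inhomogeneous model of [HSY26], with true ranking $1\succ\dots\succ n$ and $p_{ij}=M_{ij}/2$. The *error rate* of the judge is
$$
\varepsilon(M)=\binom n2^{-1}\sum_{i<j}\frac{1-M_{ij}}2 .
$$

Let $\hat r_i$ be the position of $i$ when the vertices are sorted by decreasing number of wins, with ties broken arbitrarily. When the Bradley–Terry estimate exists, it orders the vertices by wins [Zer29]. The normalized Spearman error is
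$$
d_\rho(G)=\frac{3}{n^3-n}\sum_{i=1}^n(\hat r_i-i)^2 .
$$

## 3 Methods

We now describe the ranking that attains our bounds. Give each strict edge $e$ the weight $w_e=1$ and each tie edge the weight $w_e=0$. Call $H\subseteq E(G)$ *balanced* if every vertex has equal in-degree and out-degree in $H$, and write $w(H)=\sum_{e\in H}w_e$.

The *residual multigraph* of $H$ has one edge for each $e=(i,j)\in E(G)$. If $e\notin H$, it runs from $i$ to $j$ and has length $-w_e$. If $e\in H$, it runs from $j$ to $i$ and has length $w_e$.

1. *Circulation.* Start from $H=\varnothing$. While the residual multigraph has a cycle of negative length, switch the membership in $H$ of the edges corresponding to that cycle.
2. *Ranking.* Let $\hat\theta_v$ be the least length of a residual walk ending at $v$, where the empty walk is allowed.

Each switch keeps $H$ balanced and increases $w(H)$ by at least one. There are therefore at most $\binom n2$ switches, and the Bellman–Ford algorithm performs both steps in polynomial time.

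## 4 Theoretical Analyses

### 4.1 Model Setup

For $\alpha\in(0,1]$, put $k=\lfloor1/\alpha\rfloor$, $\beta=1-k\alpha$ and
$$
P_\ell(\alpha)=k\alpha^\ell+\beta^\ell,\qquad P_\ell(0)=0 .
$$
For $\ell\ge2$, the function $P_\ell$ is continuous. Away from the points $1/k$, its derivative is $\ell k(\alpha^{\ell-1}-\beta^{\ell-1})>0$. It is thus an increasing bijection of $[0,1]$, and so is
$$
\Phi=P_3\circ P_2^{-1}.
$$
By the Cauchy–Schwarz inequality, $\Phi(x)\ge x^2$, with equality when $1/x$ is an integer.

Split $\{1,\dots,n\}$ into consecutive intervals, called *tiers*: $k$ of size $\alpha n+O(1)$ and, if $\beta>0$, one of size $\beta n+O(1)$. The *tiered judge* $M^\alpha$ has $M^\alpha_{ij}=0$ within a tier, and $M^\alpha_{ij}=1$ when $i<j$ lie in different tiers.

### 4.2 Theoretical Guarantees

Our main result is the following.

**Theorem 1.** *Let $G$ be any comparison graph on $n$ vertices, and let $D=D(G)$. Then*
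$$
\frac{24\,C_3^{\rm bad}(G)+n}{n^3}\ \ge\ \Phi\!\left(\frac{4D+n}{n^2}\right),\tag{1}
$$
$$
C_4^{\rm bad}(G)\ \ge\ \frac{D^3}{n^2}-\frac D4 .\tag{2}
$$
*Both inequalities also hold with $d(G,\hat\theta)$ in place of $D$.*

*Conversely, fix $\alpha\in(0,1]$ and let $G\sim\mathcal T(M^\alpha)$. Then, in probability,*
$$
\frac{4D}{n^2}\to P_2(\alpha),\qquad \frac{24C_3}{n^3}\to P_3(\alpha),\qquad \frac{64C_4}{n^4}\to P_4(\alpha).
$$
*Hence (1) is asymptotically attained at every distance, and (2) is asymptotically attained when $1/\alpha$ is an integer.*

We prove Theorem 1 in Appendix A.1. Since $\Phi(x)\ge x^2$, inequality (1) gives
$$
C_3^{\rm bad}\ge\frac{2D^2}{3n}+\frac D3,\qquad\text{and in particular}\qquad \delta(G)\le\sqrt{\tau(G)}.\tag{3}
$$
Since $(4D+n)/n^2\ge2\delta$, it also gives
$$
\Phi(2\delta(G))\le4\tau(G)+n^{-2}.\tag{4}
$$

For example, take $n=20$, as in the experiments of [HSY26]. A graph with at most $100$ bad triangles is within distance $50$ of a ranking, out of $190$ pairs. At this size, the bound $27\sqrt{nC_3}$ is vacuous as soon as there is one triangle.

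Equal tiers attain (1) and (2) simultaneously. At the distances $\delta=1/(2k)$, they therefore asymptotically minimize the score $C_3^{\rm bad}+\mu C_4^{\rm bad}$ for every weight $\mu\ge0$.

We next ask how many triangles a graph can have while remaining close to a ranking. This measures how good a discarded graph can be. Define
$$
\Psi(\delta)=\begin{cases}3\delta-4\delta^{3/2},&0\le\delta\le1/4,\\ 1/4,&1/4\le\delta\le1/2.\end{cases}
$$

**Theorem 2.** *The set of limits of $(\delta(G),\tau(G))$ along sequences of tournaments with $n\to\infty$ is*
$$
\Bigl\{(\delta,\tau):\ 0\le\delta\le\tfrac12,\quad \tfrac14\Phi(2\delta)\le\tau\le\Psi(\delta)\Bigr\}.
$$

The proof is in Appendix A.2. The region is wide. At $\tau=0.01$, the distance $\delta$ can be anything from about $0.0036$ to $0.1$. The upper end of this range forces a specific structure.

**Theorem 3.** *Fix $\alpha\in(0,1]$, and let $G_n$ be tournaments on $n$ vertices with $2\delta(G_n)\to P_2(\alpha)$ and $4\tau(G_n)\to P_3(\alpha)$. Then the vertices can be split into $k$ sets of size $\alpha n+o(n)$ and one of size $\beta n+o(n)$ so that:*

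1. *for some order of these sets, all but $o(n^2)$ edges between them point forward;*
2. *inside each set $V$, every ordering has $\frac12\binom{|V|}2+o(n^2)$ backward edges.*

The second property says that each set of linear size is quasirandom in the sense of [CG91]. The proof, in Appendix A.3, applies Theorem 1 to an auxiliary graph with ties. Thus allowing ties is useful even for a statement about tournaments.

We finally turn to accuracy. Some assumption is needed, since a judge that reverses every comparison produces no cycles. Alignment is enough.

**Theorem 4.** *Let $\log t=o(n^2)$. For $1\le s\le t$, let $G_s\sim\mathcal T(M_s)$ with $M_s$ aligned. The graphs may depend on one another. With probability $1-o(1)$, uniformly over all $s$,*
$$
\Phi\bigl(2\varepsilon(M_s)\bigr)\le4\tau(G_s)+o(1),\qquad d_\rho(G_s)\le4\tau(G_s)+o(1).
$$
*For each $\tau\in(0,1/4]$, there are aligned judges for which $\tau(G)\to\tau$ in probability and both inequalities are asymptotically equalities.*

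The proof is in Appendix A.4. In particular, the error rate of the judge is at most $\sqrt\tau+o(1)$. The bounds hold for the whole pool at once, so they remain valid after any selection rule, including keeping the $K$ lowest scores. The second bound gives a sharp upper envelope for the relation between cycles and Spearman error that [HSY26, Section 4.2] examines empirically.

## 5 Discussion and Future Directions

A small bad-cycle count certifies that a nearby ranking exists, at a square-root rate for triangles and a cube-root rate for 4-cycles. For an aligned judge, a small triangle count also certifies accuracy. Theorem 1 applies at every size and allows ties, whereas Theorems 2–4 are asymptotic and concern tournaments. We leave three questions.

- *The exact curve for 4-cycles.* We show that (2) is attained only at $\delta=1/(2k)$. Together with (1), the Linial–Morgenstern inequality would make the tiered judge extremal at every distance.
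- *The upper boundary with ties.* The lower boundary in Theorem 2 is unchanged by ties. We have not determined the upper boundary in that setting.
- *The fit of the Bradley–Terry ranking.* Ranking by wins cannot replace $\hat\theta$ in Theorem 1. For odd $n$, the tournament $R^{1/2}$ of Appendix A.2 has equal win counts and $\sqrt\tau\to1/2$, yet one ordering contradicts about $3/4$ of its edges. What is the optimal constant for this ranking?

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

We first replace the distance by the size of a balanced subgraph, and remove the ties.

**Lemma 5.** *There are a tournament $T\subseteq G$ and a balanced set $H\subseteq E(T)$ such that $|H|\ge2d(G,\hat\theta)$ and $C_\ell(T)\le C_\ell^{\rm bad}(G)$ for $\ell=3,4$.*

*Proof.* Let $H$ and $\hat\theta$ be as in Section 3. There is no negative residual cycle, so $\hat\theta$ is a finite integer vector. A residual edge from $u$ to $v$ of length $\lambda$ gives $\hat\theta_v\le\hat\theta_u+\lambda$. Hence, for $e=(i,j)$, the integer $z_e=w_e-\hat\theta_i+\hat\theta_j$ is nonnegative if $e\in H$ and nonpositive otherwise. Since $H$ is balanced,
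$$
\sum_{e\in E(G)}(z_e)_+=\sum_{e\in H}z_e=w(H).
$$
A strict pair $i\succ j$ contributes $(1-\hat\theta_i+\hat\theta_j)_+$ to the left side, and a tie contributes $|\hat\theta_i-\hat\theta_j|$. By integrality, each contribution is at least $|A_{ij}-\operatorname{sgn}(\hat\theta_i-\hat\theta_j)|$. Thus $w(H)\ge2d(G,\hat\theta)$.

Now repeatedly delete from $H$ any directed cycle made of tie edges, including cycles of length two. This preserves balance and $w(H)$, so $|H|\ge w(H)\ge2d(G,\hat\theta)$ at the end.

The remaining tie edges of $H$ are acyclic, so they all point forward in some ordering of the vertices. Let $T$ consist of all strict edges of $G$ and all tie edges that point forward in this ordering. Then $T$ is a tournament containing $H$. Every directed cycle of $T$ contains a strict edge, and so is a bad cycle of $G$. ∎

The next lemma is the core of the argument. Let $T^H$ be the comparison graph obtained from $T$ by turning every edge of $H$ into a tie.

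**Lemma 6.** *Let $H$ be a balanced set of $h$ edges in a tournament $T$. Let $r_v$ be the out-degree of $v$ in $H$, and let $N_0$ be the number of triples containing no edge of $H$. Let $c(e)$ be the number of directed triangles of $T$ through $e$. Then*
$$
8C_3(T)\ \ge\ hn-\binom n3+N_0+C_3^{\rm bad}(T^H),\tag{5}
$$
$$
\sum_{e\in H}c(e)\ \ge\ \sum_v\binom{r_v+1}2 .\tag{6}
$$

*Proof.* Write the matrix of $T$ as $A=X+Y$, where $X$ is supported on the pairs of $H$ and $Y$ on the other pairs. Balance means that every row of $X$ sums to zero.

For a triple $Q=\{x,y,z\}$, let $m=m(Q)$ be its number of edges in $H$, and put
$$
\sigma(Q)=A_{xy}A_{xz}+A_{yx}A_{yz}+A_{zx}A_{zy}.
$$
Then $1-\sigma$ equals $4$ if $Q$ is a directed triangle, and $0$ otherwise. Split $\sigma=\sigma_0+\sigma_1+\sigma_2$, where $\sigma_j$ collects the products with exactly $j$ factors on pairs of $H$. Grouping the products by their common vertex gives
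$$
\sum_Q\sigma_2=\frac12\sum_v\Bigl[\Bigl(\sum_xX_{vx}\Bigr)^2-2r_v\Bigr]=-h,\qquad
\sum_Q\sigma_1=\sum_v\Bigl(\sum_xX_{vx}\Bigr)\Bigl(\sum_yY_{vy}\Bigr)=0.\tag{7}
$$
Consequently,
$$
4C_3(T)=h+\sum_Q(1-\sigma_0).\tag{8}
$$

Let $\chi(Q)$ be the number of bad triangles of $T^H$ on $Q$, and put
$$
J(Q)=m(1-\sigma)+2\sigma_1+3\sigma_2 .
$$
The possible values are as follows.

| $m$ | vanishing terms | $\chi$ | $1-\sigma_0$ | $J$ |
|---|---|---|---|---|
| $0$ | $\sigma_1,\sigma_2$ | $0$ or $1$ | $4\chi$ | $0$ |
| $1$ | $\sigma_2$ | $0$ or $1$ | $2\chi$ | $1-\sigma_0+\sigma_1$ |
| $2$ | $\sigma_0$ | $1$ | $1$ | $2+\sigma_2$ |
| $3$ | $\sigma_0,\sigma_1$ | $0$ | $1$ | $3$ |

For the second row, note that a triple with one tie carries a bad triangle exactly when its two strict edges form a directed path, that is, when $\sigma_0=-1$.

In every row,
$$
2(1-\sigma_0)\ge m-1+\mathbf 1\{m=0\}+\chi .
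$$
Summing this, and using (8) and $\sum_Qm=h(n-2)$, proves (5).

We also have $J\ge\binom m2$ in every row. This is immediate for $m=0,3$. For $m=2$, it holds because $\sigma_2=\pm1$. For $m=1$, let $\{x,y\}$ be the pair in $H$. Then $\sigma_1=A_{xy}(A_{xz}-A_{yz})$, and
$$
1-\sigma_0=1-A_{xz}A_{yz}=|A_{xz}-A_{yz}|=|\sigma_1| ,
$$
so $J=|\sigma_1|+\sigma_1\ge0$. Summing over $Q$ and using (7), we obtain
$$
4\sum_{e\in H}c(e)-3h=\sum_QJ\ \ge\ \sum_Q\binom m2=\sum_v\binom{2r_v}2 .
$$
Since $h=\sum_vr_v$, this is (6). ∎

We use Razborov's theorem in the following form.

**Lemma 7** ([Raz08]). *A simple undirected graph with $n$ vertices and $(1-x)n^2/2$ edges has at least $(1-3x+2\Phi(x))\,n^3/6$ triangles.*

The bound is the triangle count of the complete multipartite graph with part proportions $\alpha,\dots,\alpha,\beta$, where $P_2(\alpha)=x$. Razborov states it asymptotically. The finite form follows by applying his statement to balanced blow-ups of the given graph.

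For sharpness we need a standard concentration bound, whose idea goes back to [EM65]. For an ordering $\pi$, let $f_M(\pi)$ be the expected fraction of backward edges under $\mathcal T(M)$. This is an affine function of $M$, and a tournament with matrix $A$ has $\delta=\min_\pi f_A(\pi)$.

**Lemma 8.** *Let $A$ be the matrix of $G\sim\mathcal T(M)$, and let $\eta>0$. With probability at least $1-4\,n!\,e^{-\eta^2n^2/4}$,*
$$
\max_\pi|f_A(\pi)-f_M(\pi)|\le\eta\qquad\text{and}\qquad\|A\mathbf 1-M\mathbf 1\|_1\le\eta n^2 .
$$

*Proof.* For a fixed $\pi$, Hoeffding's inequality bounds the probability of a deviation above $\eta$ by $2e^{-\eta^2n(n-1)}$. Next,
$$
\|A\mathbf 1-M\mathbf 1\|_1=\max_{y\in\{\pm1\}^n}\sum_{i<j}(A_{ij}-M_{ij})(y_i-y_j).
$$
For a fixed $y$, the terms are independent and centered, and each ranges over an interval of length at most $4$. The sum thus exceeds $\eta n^2$ with probability at most $e^{-\eta^2n^2/4}$. A union bound, with $2^n\le2\,n!$, completes the proof. ∎

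*Proof of Theorem 1.* Take $T$ and $H$ from Lemma 5, and let $d$ denote either $D(G)$ or $d(G,\hat\theta)$. Then $h=|H|\ge2d$.

Put $x=(2h+n)/n^2\le1$. The pairs outside $H$ form an undirected graph with $(1-x)n^2/2$ edges and $N_0$ triangles. Multiplying (5) by $3$ and applying Lemma 7 gives
$$
24C_3(T)+n\ \ge\ \frac{3x-1}2n^3+3N_0+3C_3^{\rm bad}(T^H)\ \ge\ n^3\Phi(x)+3C_3^{\rm bad}(T^H).\tag{9}
$$
Since $\Phi$ is increasing and $C_3(T)\le C_3^{\rm bad}(G)$, this proves (1).

For (2), we use the identity $C_4(T)=\sum_e\binom{c(e)}2$; compare [LM16]. It holds because the strongly connected tournament on four vertices has one 4-cycle and two directed triangles, which share one edge. Every other tournament on four vertices has no 4-cycle and at most one directed triangle.

We may assume that $2d>n$, since otherwise the right side of (2) is nonpositive. Put $r=h/n>1$. By (6) and convexity, the average of $c(e)$ over $H$ is at least $(r+1)/2$. A second use of convexity gives
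$$
C_4^{\rm bad}(G)\ \ge\ \sum_{e\in H}\binom{c(e)}2\ \ge\ h\,\frac{r^2-1}8=\frac{h^3}{8n^2}-\frac h8\ \ge\ \frac{d^3}{n^2}-\frac d4 .
$$
The last step holds because the expression in $h$ is increasing for $h\ge n$.

Finally, let $G\sim\mathcal T(M^\alpha)$. Since $M^\alpha$ is aligned, the identity ordering minimizes $f_{M^\alpha}$, with value $P_2(\alpha)/2+o(1)$. Lemma 8 with $\eta=n^{-1/4}$ gives the limit for $D$.

Every cycle of $G$ lies inside a tier. A tier of size $q$ contains on average $\frac14\binom q3$ directed triangles and $\frac38\binom q4$ directed 4-cycles. Two cycles occur independently unless they share a pair of vertices, so $\operatorname{Var}C_\ell=O(n^{2\ell-2})$. Chebyshev's inequality gives the other two limits. ∎

### A.2 Proof of Theorem 2

For a tournament, let $a=A\mathbf 1$. Let $A^*$ be the matrix of the transitive tournament $1\succ\dots\succ n$, and let $a^*=A^*\mathbf 1$. Then $a_v^*=n+1-2v$ and $\|a^*\|^2=(n^3-n)/3$. Since $\sum_Q\sigma=(\|a\|^2-n(n-1))/2$, we recover the formula of [KB40] in the form
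$$
8C_3=\|a^*\|^2-\|a\|^2 .\tag{10}
$$

**The two inequalities.** The lower bound on $\tau$ follows from (4). For the upper bound, label the vertices in an optimal order. Then $\|a-a^*\|_1\le4D$. For real $y,z$ and $\lambda\ge0$,
$$
y^2-z^2\le(|y|-\lambda)_+^2+2\lambda|y-z| .
$$
If $|y|\le\lambda$, this follows from $y^2-z^2\le2|y||y-z|$. Otherwise, it follows from $z^2\ge2\lambda|z|-\lambda^2$ and $|z|\ge|y|-|y-z|$.

Apply this with $y=a_v^*$, $z=a_v$ and $\lambda=(1-2\gamma)n$, where $0\le\gamma\le1/2$. Summing over $v$ gives
$$
8C_3\le\tfrac83\gamma^3n^3+8(1-2\gamma)nD+O(n^2).
$$
Equivalently, $\tau\le2\gamma^3+3(1-2\gamma)\delta+O(1/n)$. The choice $\gamma=\min\{\sqrt\delta,1/2\}$ yields $\tau\le\Psi(\delta)+O(1/n)$.

**The upper boundary.** Let $R^\gamma$ be obtained from $A^*$ by reversing all pairs with $j-i>(1-\gamma)n$. Its row sums are, up to $O(1)$, the numbers $a_v^*$ clipped to $[-(1-2\gamma)n,(1-2\gamma)n]$. By (10),
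$$
\tau(R^\gamma)\to\frac34\int_{1-2\gamma}^1\bigl(y^2-(1-2\gamma)^2\bigr)\,dy=3\gamma^2-4\gamma^3=\Psi(\gamma^2).
$$
The identity ordering has a fraction $\gamma^2+o(1)$ of backward edges. Since $\Psi$ is strictly increasing on $[0,1/4]$, the upper bound just proved forces $\delta(R^\gamma)\to\gamma^2$.

**Filling the region.** Transitive tournaments give the point $(0,0)$. Fix $\delta\in(0,1/2]$. Let $L=M^\alpha$, where $P_2(\alpha)=2\delta$. Let $U=R^{\sqrt\delta}$ if $\delta\le1/4$, and $U=(2-4\delta)R^{1/2}$ otherwise. For both $M=L$ and $M=U$,
$$
f_M(\mathrm{id})=\delta+o(1),\qquad \min_\pi f_M(\pi)=\delta+o(1).\tag{11}
$$
For the second form of $U$, this follows from $f_{\lambda M}=\lambda f_M+(1-\lambda)/2$. Since $f_M$ is affine in $M$, (11) holds uniformly on the segment from $L$ to $U$.

Put $F(M)=\frac14(1-3\|M\mathbf 1\|^2/n^3)$. By Lemma 8 and (10), for any $M$ on the segment, $G\sim\mathcal T(M)$ satisfies
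$$
\delta(G)=\delta+o(1),\qquad\tau(G)=F(M)+o(1)
$$
with probability $1-o(1)$. Theorem 1 gives $F(L)\to\frac14\Phi(2\delta)$. Also $F(U)\to\Psi(\delta)$, by the computation above when $\delta\le1/4$, and because $R^{1/2}$ has row sums $O(1)$ when $\delta>1/4$. As $F$ is continuous on the segment, every intermediate value is attained. ∎

### A.3 Proof of Theorem 3

We first identify the tier sizes. The three-variable perturbation below is standard; compare [SPT17, Lemma 4.2].

**Lemma 9.** *Let $u_1\ge u_2\ge\dots\ge0$ satisfy $\sum u_i\le1$, $\sum u_i^2=P_2(\alpha)$ and $\sum u_i^3=P_3(\alpha)$, where $\alpha>0$. Then $u=(\alpha,\dots,\alpha,\beta,0,\dots)$, with $k$ copies of $\alpha$.*

*Proof.* Let $v$ be any nonnegative sequence with sum at most $1$. Apply Lemma 7 to the complete multipartite graph on $N$ vertices with parts of sizes $\lfloor v_iN\rfloor$, the remaining vertices being singleton parts. Letting $N\to\infty$ gives $\sum v_i^3\ge\Phi(\sum v_i^2)$. Thus $u$ minimizes the sum of cubes among such sequences with the same sum of squares.

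Suppose that $\sum u_i<1$. Replace $u_1$ by the two entries $\sqrt{u_1^2-\eta^2}$ and $\eta$. For small $\eta>0$, this is admissible and changes the sum of cubes by $-\frac32u_1\eta^2+O(\eta^3)<0$. Hence $\sum u_i=1$.

Suppose that three entries satisfy $x>y\ge z>0$. For small $\eta>0$, the polynomial $(s-x)(s-y)(s-z)+\eta$ has signs $-,+,-,+$ at $s=0,\,y,\,(x+y)/2,\,x$. It therefore has three positive roots. They have the same sum and the same sum of squares as $x,y,z$, and their sum of cubes is smaller by $3\eta$. This is a contradiction.

So all positive entries, except possibly the last, equal $u_1$. Then $P_2(u_1)=P_2(\alpha)$, which gives $u_1=\alpha$. ∎

*Proof of Theorem 3.* Apply Lemma 5 to $G_n$, so that $T=G_n$. In (9), the left side is $(P_3(\alpha)+o(1))n^3$, while $x\ge2\delta(G_n)=P_2(\alpha)+o(1)$. Since $\Phi$ is continuous and strictly increasing,
$$
x\to P_2(\alpha),\qquad C_3^{\rm bad}(T^H)=o(n^3).
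$$
By (3), applied to $T^H$, some ranking with ties agrees with $T^H$ on all but $o(n^2)$ pairs. Let $V_1,V_2,\dots$ be its classes of tied vertices, listed by decreasing size, and put $u_i^{(n)}=|V_i|/n$. Up to $o(n^2)$ exceptions, the pairs of $H$ are the pairs inside the classes, and the other edges of $T$ follow the ranking.

It follows that $\sum_i(u_i^{(n)})^2\to P_2(\alpha)$. Moreover, by (8) and the table in Lemma 6,
$$
4C_3(T)=\#\{Q:m(Q)=3\}+o(n^3)=\sum_i\binom{|V_i|}3+o(n^3),
$$
so $\sum_i(u_i^{(n)})^3\to P_3(\alpha)$.

Since $u_i^{(n)}\le1/i$, dominated convergence shows that every coordinatewise subsequential limit satisfies the hypotheses of Lemma 9. Hence $u^{(n)}\to(\alpha,\dots,\alpha,\beta,0,\dots)$. Moving the $o(n)$ vertices of the later classes into $V_{k+1}$ proves the first property.

Ordering each class optimally now gives
$$
\sum_{i\le k+1}\frac12\binom{|V_i|}2+o(n^2)=D(G_n)\le\sum_{i\le k+1}D(G_n[V_i])+o(n^2).
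$$
Each term on the right is at most $\frac12\binom{|V_i|}2$, so each is within $o(n^2)$ of that value. Applying this to an ordering of $V_i$ and to its reverse proves the second property. ∎

### A.4 Proof of Theorem 4

Choose $\eta\to0$ with $\eta^2n^2/\log(t\,n!)\to\infty$. With probability $1-o(1)$, the conclusion of Lemma 8 holds for all $t$ graphs. We work on this event and drop the index $s$.

**Error rate.** Alignment gives $\min_\pi f_M(\pi)=f_M(\mathrm{id})=\varepsilon(M)$. Hence $\varepsilon(M)\le\delta(G)+\eta$. The first bound follows from (4) and the uniform continuity of $\Phi$.

**Spearman error.** Put $\hat a_v=n+1-2\hat r_v$, so that $d_\rho=\|\hat a-a^*\|^2/(4\|a^*\|^2)$. We show that $\hat a$ and $a^*$ are both close to $a$.

For any skew-symmetric $B$ and any vector $y$, we have $\langle B\mathbf 1,y\rangle=\sum_{i<j}B_{ij}(y_i-y_j)$. The vector $\hat a$ consists of the row sums of a transitive tournament ordered by $a$. Therefore
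$$
\langle\hat a,a\rangle=\sum_{i<j}|a_i-a_j|\ge\sum_{i<j}A_{ij}(a_i-a_j)=\|a\|^2 .
$$
Since $\|\hat a\|=\|a^*\|$, formula (10) gives
$$
\|\hat a-a\|^2\le\|\hat a\|^2-\|a\|^2=8C_3.\tag{12}
$$

Let $b=M\mathbf 1$. By alignment, $2M-A^*$ has entries in $[-1,1]$, so it is a convex combination of tournament matrices. By (10), its row-sum vector satisfies $\|2b-a^*\|\le\|a^*\|$. Equivalently, $\langle b,a^*-b\rangle\ge0$. It follows that
$$
\langle a,a^*-a\rangle=\langle b,a^*-b\rangle+\langle a-b,a^*-a-b\rangle\ge-3n\|a-b\|_1\ge-3\eta n^3 ,
$$
and hence
$$
\|a^*-a\|^2=8C_3-2\langle a,a^*-a\rangle\le8C_3+6\eta n^3.\tag{13}
$$
By (12) and (13), $\|\hat a-a^*\|^2\le32C_3+12\eta n^3$. Thus
$$
d_\rho\le\frac{24C_3+9\eta n^3}{n^3-n}\le4\tau(G)+O(\eta).
$$

**Sharpness.** Choose $\alpha$ with $P_3(\alpha)=4\tau$, and modify $M^\alpha$ as follows. Call the last $\lceil n^{3/4}\rceil$ vertices of each tier *special*, and the others *ordinary*. For ordinary $v$ and special $z$ in the same tier, set $M_{vz}=-M_{zv}=v/n$.

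The matrix remains aligned, and only $o(n^2)$ entries have changed. So $\varepsilon(M)$ and $F(M)$ change by $o(1)$. This gives $2\varepsilon(M)\to P_2(\alpha)$, and $\tau(G)\to\tau$ in probability. The first inequality is therefore attained.

For ordinary $v$, the expected row sum $b_v$ equals $\lceil n^{3/4}\rceil v/n$ plus a constant depending on the tier. The constants of different tiers differ by $\Omega(n)$. By Hoeffding's inequality, $\max_v|a_v-b_v|\le n^{3/5}$ with probability $1-o(1)$.

On this event, ordinary vertices in different tiers are ranked correctly. Ordinary vertices in the same tier are ranked in reverse whenever their labels differ by more than $n^{9/10}$. Thus every ordinary vertex is ranked within $o(n)$ of its mirror image in its tier. Reversing a tier of size $q$ contributes $(q^3-q)/3$ to $\sum_v(\hat r_v-v)^2$. Hence $d_\rho(G)\to P_3(\alpha)=4\tau$ in probability. ∎
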